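# Sampling Low-Rank Matrices on Graphs, One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the restricted isometry property (RIP) for low-rank matrices on graphs, due to Shahid, Perraudin, Puy and Vandergheynst. The original proof imports a sampling theorem that rests on Lieb's concavity theorem and on a coupling with independent sampling. We use neither. First, one application of Hölder's inequality bounds the effect of adding a node to the sample. Second, an induction on the sample size shows that drawing without replacement contributes a single extra term, which has the favorable sign. Markov's inequality then gives the full theorem, with the constant 25 in place of 27.

## I. Introduction

Large data matrices often vary smoothly along two graphs, one on the rows and one on the columns. Compressive PCA [1] uses this structure to recover a matrix from a small random submatrix. Its recovery guarantees rely on the RIP [1, Theorem 1], which says that the rescaled submatrix nearly preserves the norm of every matrix that is low-rank on the two graphs.

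The proof in [1] applies a theorem of Puy et al. [2, Theorem 2.4] once to each graph. That theorem is an instance of the matrix Chernoff bound for sampling without replacement [3, Theorem 2.2], whose proof has to overcome two obstacles:

1. The summands do not commute. This is handled by Lieb's concavity theorem [4], [5] or, in earlier work, by the Golden–Thompson inequality [6], [7].
2. The summands are not independent. This is handled by Hoeffding's coupling [8], which Gross and Nesme [9] applied to matrices using the convexity of the trace exponential.

The exchangeable pairs method of Mackey et al. [10] is another way around both obstacles. It requires a Stein pair, a bound on its conditional variance and a mean value trace inequality.

### A. The Problem Statement

*Can the RIP be proved from first principles, with no loss in the constants, by following the sample as its nodes are drawn?*

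### B. Contributions

**1. A rank-one step.** Adding a node changes the sampled Gram matrix by rank one. Along such a change, the second derivative of the trace exponential is an average of products of two scalars. Hölder's inequality therefore suffices for the first obstacle.

**2. A direct induction.** The second obstacle reduces to the monotonicity of the scalar exponential. No auxiliary random sample is constructed.

**3. The RIP at full strength.** Appendices A–C contain the entire proof and use no cited result. Separately, Section V gives a short derivation of the guarantee for the alternate decoder of [1].

The closest earlier argument is that of Ahlswede and Winter [6], completed by [9]. We take from [6] the trace exponential and the plan of treating one summand at a time. The inequalities in our two lemmas are known: Lemma 1 follows from Golden–Thompson, and Lemma 2 appears in the proof of [3, Theorem 2.2]. The second-derivative estimate behind Lemma 1 is the rank-one case of a bound used in statistical mechanics and optimization [11], [12]. For scalars, the conditional mean in Lemma 2 is Serfling's [13], and the observation that a restoring drift only helps underlies McDiarmid's centering sequences [14]. The passage from one graph to two is that of [1]. Our contribution is to combine these elementary steps into a proof that needs neither the general trace theorems nor the coupling.

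## II. A Glimpse of the Proof

Let $\mathcal L_r=P\Lambda_rP^\top\in\mathbb R^{p\times p}$ and $\mathcal L_c=Q\Lambda_cQ^\top\in\mathbb R^{n\times n}$ be the row and column Laplacians. Here $P,Q$ are orthogonal, and the eigenvalues $\lambda^r_i,\lambda^c_j\ge0$ are listed in increasing order. Write $P_{k_r}$ and $Q_{k_c}$ for the first $k_r$ columns of $P$ and the first $k_c$ columns of $Q$.

**Definition 1** (Low-rank matrices on graphs [1]). The space $\mathcal{LR}(P_{k_r},Q_{k_c})$ consists of the $p\times n$ matrices with all columns in $\operatorname{span}(P_{k_r})$ and all rows in $\operatorname{span}(Q_{k_c})$.

For each graph we must show that a sampled Gram matrix $A_m$ has all its eigenvalues near a known value. We 1) bound the change in $\operatorname{tr}e^{\theta A_m}$ when one node is added, 2) average over the nodes not yet drawn, and 3) apply Markov's inequality. The parameter $\theta$ may have either sign, so one argument covers both ends of the spectrum.

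## III. RIP for Low-Rank Matrices on Graphs

Draw $\rho_r$ of the $p$ row indices and $\rho_c$ of the $n$ column indices, each uniformly without replacement. Let $M_r\in\{0,1\}^{\rho_r\times p}$ and $M_c\in\{0,1\}^{n\times\rho_c}$ be the selection matrices, so that $M_rYM_c$ is the sampled submatrix of $Y$.

**Definition 2** (Graph cumulative coherence [1], [2]). With $e_i$ denoting the coordinate vectors,
$$
\nu_{k_r}=\sqrt p\,\max_i\|P_{k_r}^\top e_i\|_2,\qquad 
\nu_{k_c}=\sqrt n\,\max_j\|Q_{k_c}^\top e_j\|_2 .
$$

**Theorem 1** (RIP). *Let $\delta,\epsilon\in(0,1)$ and suppose that*
$$
\rho_r\ge\frac{25}{\delta^2}\,\nu_{k_r}^2\log\frac{4k_r}{\epsilon},\qquad
\rho_c\ge\frac{25}{\delta^2}\,\nu_{k_c}^2\log\frac{4k_c}{\epsilon}. \tag{1}
$$
*Then, with probability at least $1-\epsilon$, every $Y\in\mathcal{LR}(P_{k_r},Q_{k_c})$ satisfies*
$$
(1-\delta)\|Y\|_F^2\le\frac{np}{\rho_r\rho_c}\|M_rYM_c\|_F^2\le(1+\delta)\|Y\|_F^2. \tag{2}
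$$

*Proof.* See Appendix A.

Theorem 1 of [1] is this statement with 27 in place of 25, so it follows at once. The row sample need not be independent of the column sample.

## IV. Sampling One Node at a Time

### A. Step 1: Adding a Node

**Lemma 1.** *Let $H\in\mathbb R^{k\times k}$ be symmetric and let $v\in\mathbb R^k$ satisfy $\|v\|_2\le1$. For every $\theta\in\mathbb R$,*
$$
\operatorname{tr}e^{H+\theta vv^\top}\le\operatorname{tr}e^H+(e^\theta-1)\,v^\top e^Hv. \tag{3}
$$

*Proof.* See Appendix B.

The right side of (3) is affine in $vv^\top$. To average it over the next node, we need only the conditional mean of that matrix.

### B. Step 2: Averaging over the Remaining Nodes

**Lemma 2.** *Let $v_1,\dots,v_N\in\mathbb R^k$ satisfy $\|v_i\|_2\le1$ and $\frac1N\sum_i v_iv_i^\top=qI$. Draw $\omega_1,\omega_2,\dots$ uniformly without replacement from $\{1,\dots,N\}$, and put $A_m=\sum_{j=1}^m v_{\omega_j}v_{\omega_j}^\top$. For $0\le m\le N$ and every $\theta\in\mathbb R$,*
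$$
\mathbb E\operatorname{tr}e^{\theta A_m}\le k\exp\!\big(mq(e^\theta-1)\big). \tag{4}
$$

*Proof.* See Appendix C.

A direction that is over-represented in the sample is under-represented among the remaining nodes. This is why the dependence between draws helps.

### C. Comparison with Earlier Proofs

Table I lists what each route has to establish before Markov's inequality can be applied.

**Table I.** Ingredients needed to bound the expected trace exponential.

| Route | Noncommutativity | Sampling without replacement |
|---|---|---|
| [1]–[4] | Lieb's concavity theorem | Coupling and convexity of $\operatorname{tr}\exp$ |
| [6], [9] | Golden–Thompson inequality | Coupling and convexity of $\operatorname{tr}\exp$ |
| Method of [10] | Generalized Klein and mean value trace inequalities | Stein pair, conditional variance bound and the resulting differential inequality |
| This paper | Two derivatives and scalar Hölder | The sign of one term |

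The shorter route loses nothing in the exponent. Choosing $\theta=\log(1\pm\eta)$ in (4) gives the same tail bounds at $(1\pm\eta)mq$ as [3, Theorem 2.2]. Appendix A uses the cruder choice $\theta=\pm\eta/2$, which is enough for Theorem 1.

## V. Decoder for Low-Rank Recovery

This section is not needed for Theorem 1. Suppose we observe $\tilde X=M_r\bar XM_c+\tilde E$, where $\bar X\in\mathcal{LR}(P_{k_r},Q_{k_c})$. For $\gamma>0$ and $\lambda^r_{k_r+1},\lambda^c_{k_c+1}>0$, the alternate decoder of [1] minimizes
$$
J(X)=\|M_rXM_c-\tilde X\|_F^2+R(X),\qquad
R(X)=\gamma\,\frac{\operatorname{tr}(X^\top\mathcal L_rX)}{\lambda^r_{k_r+1}}
+\gamma\,\frac{\operatorname{tr}(X\mathcal L_cX^\top)}{\lambda^c_{k_c+1}} .
$$

**Theorem 2.** *Assume (2) holds on $\mathcal{LR}(P_{k_r},Q_{k_c})$. Let $X^*$ minimize $J$, let $\bar X^*$ be its orthogonal projection onto this space, and put $E^*=X^*-\bar X^*$. With*
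$$
B=\|\tilde E\|_F+\sqrt{\gamma\Big(\frac{\lambda^r_{k_r}}{\lambda^r_{k_r+1}}+\frac{\lambda^c_{k_c}}{\lambda^c_{k_c+1}}\Big)}\;\|\bar X\|_F ,
$$
*we have*
$$
\|E^*\|_F\le\frac B{\sqrt{2\gamma}},\qquad
\|\bar X^*-\bar X\|_F\le\sqrt{\frac{np}{\rho_r\rho_c(1-\delta)}}\Big(1+\frac1{\sqrt{2\gamma}}\Big)B .
$$

*Proof.* See Appendix D.

Expanding $B$ gives [1, Theorem 3], with the coefficient $2+1/\sqrt{2\gamma}$ of $\|\tilde E\|_F$ lowered to $1+1/\sqrt{2\gamma}$. The proof in [1] equates $\|E^*\|_F$ with the norms of both one-sided projection residuals of $X^*$. These three norms can differ, and our argument does not use that step.

## VI. Conclusion

The RIP for low-rank matrices on graphs follows from an induction on the number of sampled nodes. The rank-one form of each update reduces the matrix estimate to Hölder's inequality, and sampling without replacement adds only a term that can be dropped. The proof uses the spectral theorem, one-variable calculus and Markov's inequality, and it recovers the full statement of [1].

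## Appendix

### A. Proof of Theorem 1

Let $(U,M,N,m,k,\nu)$ stand for either
$$
(P_{k_r},M_r,p,\rho_r,k_r,\nu_{k_r})\quad\text{or}\quad(Q_{k_c},M_c^\top,n,\rho_c,k_c,\nu_{k_c}).
$$
By Definition 2 and $U^\top U=I$, the vectors $v_i=\sqrt N\,U^\top e_i/\nu$ satisfy the hypotheses of Lemma 2 with $q=\nu^{-2}$. Put $\mu=m/\nu^2$ and $\eta=2\delta/5$. For every $x\in\mathbb R^k$,
$$
\frac Nm\|MUx\|_2^2=\frac{x^\top A_mx}{\mu}. \tag{5}
$$

Since $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, Lemma 2 gives
$$
\mathbb E\operatorname{tr}e^{\theta(A_m-\mu I)}\le k\,e^{\eta^2\mu/4}\qquad\text{for }\theta=\pm\eta/2 .
$$
If $A_m$ has an eigenvalue outside $[(1-\eta)\mu,(1+\eta)\mu]$, then one of these two traces exceeds $e^{\eta^2\mu/2}$. By Markov's inequality and (1), this has probability at most
$$
2k\,e^{-\eta^2\mu/4}=2k\,e^{-\delta^2m/(25\nu^2)}\le\epsilon/2 .
$$
By (5) and a union bound, with probability at least $1-\epsilon$ both graphs satisfy
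$$
(1-\eta)\|z\|_2^2\le\frac Nm\|Mz\|_2^2\le(1+\eta)\|z\|_2^2\qquad\text{for all }z\in\operatorname{span}(U). \tag{6}
$$

Now take any $Y\in\mathcal{LR}(P_{k_r},Q_{k_c})$. Sum (6) over the columns of $Y$, and then over the rows of $M_rY$, which are rows of $Y$. This yields
$$
(1-\eta)^2\|Y\|_F^2\le\frac{np}{\rho_r\rho_c}\|M_rYM_c\|_F^2\le(1+\eta)^2\|Y\|_F^2 .
$$
Since $2\eta+\eta^2\le24\delta/25$, inequality (2) follows. ∎

### B. Proof of Lemma 1

Put $H_t=H+tvv^\top$ and $g(t)=\operatorname{tr}e^{H_t}$. The derivative of the exponential is given by Duhamel's formula,
$$
\frac d{dt}e^{H_t}=\int_0^1e^{sH_t}\,vv^\top e^{(1-s)H_t}\,ds. \tag{7}
$$
To check it, integrate the derivative of $s\mapsto e^{sH_{t+h}}e^{(1-s)H_t}$ over $[0,1]$, divide by $h$, and let $h\to0$.

Taking the trace of (7) gives $g'$, and multiplying (7) by $v^\top$ on the left and $v$ on the right then gives $g''$:
$$
g'(t)=v^\top e^{H_t}v,\qquad
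g''(t)=\int_0^1\big(v^\top e^{sH_t}v\big)\big(v^\top e^{(1-s)H_t}v\big)\,ds .
$$
Let $h_j$ be the eigenvalues of $H_t$, and let $w_j$ be the squared coordinates of $v$ in a corresponding orthonormal eigenbasis. Then $\sum_jw_j\le1$, so for $0<s<1$ Hölder's inequality gives
$$
v^\top e^{sH_t}v=\sum_jw_je^{sh_j}\le\Big(\sum_jw_je^{h_j}\Big)^s\Big(\sum_jw_j\Big)^{1-s}\le g'(t)^s .
$$
Applying this at $s$ and at $1-s$ shows that $g''\le g'$. Hence $e^{-t}g'(t)$ is nonincreasing, and $g'(t)-e^tg'(0)$ is nonnegative for $t\le0$ and nonpositive for $t\ge0$. The function $g(t)-e^tg'(0)$ is therefore largest at $t=0$, which is (3). ∎

### C. Proof of Lemma 2

Write $F_m=\mathbb E\operatorname{tr}e^{\theta A_m}$ and $a=e^\theta-1$. Fix $m<N$ and put $D=A_m-mqI$. Each $\omega_j$ is uniform, so $\mathbb ED=0$. Given the first $m$ draws, the next summand has mean
$$
\frac{NqI-A_m}{N-m}=qI-\frac D{N-m}.
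$$
Apply Lemma 1 with $H=\theta A_m$ and $v=v_{\omega_{m+1}}$, and take expectations:
$$
F_{m+1}\le(1+aq)F_m-\frac1{N-m}\,\mathbb E\big[a\operatorname{tr}(De^{\theta A_m})\big]. \tag{8}
$$
Because $a$ has the sign of $\theta$, every real $\lambda$ satisfies
$$
a\,(\lambda-mq)\big(e^{\theta\lambda}-e^{\theta mq}\big)\ge0 .
$$
Summing over the eigenvalues of $A_m$ gives $a\operatorname{tr}(De^{\theta A_m})\ge a\,e^{\theta mq}\operatorname{tr}D$. The right side has mean zero, so the expectation in (8) is nonnegative. Thus
$$
F_{m+1}\le(1+aq)F_m\le e^{aq}F_m,
$$
and (4) follows from $F_0=k$. ∎

### D. Proof of Theorem 2

In the Laplacian eigenbases,
$$
R(Z)=\gamma\sum_{i,j}\Big(\frac{\lambda^r_i}{\lambda^r_{k_r+1}}+\frac{\lambda^c_j}{\lambda^c_{k_c+1}}\Big)(P^\top ZQ)_{ij}^2 .
$$
For $Z=\bar X$, only terms with $i\le k_r$ and $j\le k_c$ occur, so $J(\bar X)\le B^2$. For all other pairs $(i,j)$ the bracket is at least 1. Hence, for every $Z$, the value $R(Z)$ is at least $\gamma$ times the squared distance from $Z$ to $\mathcal{LR}(P_{k_r},Q_{k_c})$. That distance equals $\|E^*\|_F$ for both $X^*$ and $X^*-\bar X$.

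Since $J$ is quadratic and its gradient vanishes at $X^*$,
$$
\begin{aligned}
B^2\ge J(\bar X)&=J(X^*)+\|M_r(X^*-\bar X)M_c\|_F^2+R(X^*-\bar X)\\
&\ge\|M_r(X^*-\bar X)M_c\|_F^2+2\gamma\|E^*\|_F^2 .
\end{aligned}
$$
This proves the first bound. Passing to a submatrix cannot increase the Frobenius norm, so
$$
\|M_r(\bar X^*-\bar X)M_c\|_F\le B+\|E^*\|_F\le\Big(1+\frac1{\sqrt{2\gamma}}\Big)B .
$$
The lower inequality in (2), applied to $\bar X^*-\bar X$, gives the second bound. ∎
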